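# A Tight Bound on the Cost of Predicate Strategies for Private Query Answering with Laplace Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much accuracy is lost when the strategy of the Laplace matrix mechanism is formed by weighting fixed design queries. On $n$ cells, optimally weighting all $2^n$ predicate (0/1) queries has worst-case approximation ratio $\Theta(\sqrt{\log n})$ in root mean square error. For queries with $q$-bit coefficients the ratio is $\Theta(1+\sqrt{(\log n)/q})$. The hard workload is explicit and itself consists of predicate queries. When $q\epsilon^2\le1$, the lower bound extends to algorithms that choose their Laplace-noised queries adaptively, within a budget of $\epsilon$ per cell, and post-process the answers arbitrarily. We also show that the best workload-independent design set of size $N$, for $2n\le N\le 2^n$, has ratio $\Theta(\sqrt{n/\log(N/n)})$. Thus some set of $2^n$ queries gives a constant ratio, but the predicate queries do not.

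## 1. Introduction

The matrix mechanism [16] answers a workload of linear queries by adding noise to a second set of queries, the *strategy*, and reconstructing the workload from the results. Good strategies are difficult to find. Li and Miklau [17] simplified the search by fixing a set of *design queries* and optimizing only their weights. Working with Gaussian noise, they regarded the set of all predicate queries as expressive enough but too large, and used the eigenvectors of the workload instead. For $\epsilon$-differential privacy, where the noise is Laplace, they found no design set that was good in general, and had no error bound against which to test one [17, Sec. 3.5].

The question matters because the classical Laplace strategies all weight very simple queries. Hierarchical and data cube strategies [15, 10] use coefficients in $\{0,1\}$. Wavelet and Fourier strategies [23, 3] use coefficients in $\{0,\pm1\}$. It is natural to expect that such queries suffice up to a constant factor, at least when the workload asks only for counts. With Gaussian noise they do (Sec. 6). With Laplace noise they do for prefix sums [5], where the known advantage of real coefficients is a constant factor [2].

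We show that this expectation is false in general, and determine the order of the loss. All errors below are root mean square errors.

- **Weighted predicates.** There is an explicit workload of predicate queries on which every strategy of weighted predicates has $\Omega(\sqrt{\log n})$ times the error of the best strategy. No workload gives a gap of larger order. For workloads of rank at most $r$ and strategy queries with $q$-bit coefficients, the worst-case ratio is $\Theta(1+\sqrt{(\log r)/q})$. Hence $\Theta(\log r)$ bits per coefficient are necessary and sufficient for a constant ratio (Theorem 1).

- **Adaptivity and post-processing.** For every $\epsilon\le1$, the same gap holds against any algorithm that reads the data only through Laplace-noised predicate counts and spends at most $\epsilon$ on each cell. The algorithm may choose queries and noise levels adaptively, and its estimates may be biased and nonlinear. For $q$-bit queries the corresponding statement holds when $q\epsilon^2\le1$ (Theorem 2).

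- **Design sets of a given size.** For $2n\le N\le2^n$, the best workload-independent set of $N$ design queries has ratio $\Theta(\sqrt{n/\log(N/n)})$. A universally good design set therefore exists, but it must have exponential size (Theorem 3).

Two ideas drive the first two results. First, one real-valued query can give different tuples weights of very different sizes, while paying for a single sample of noise. We build a workload that needs $\Theta(\log n)$ sizes of weight, and show that a weighted predicate can serve only a bounded number of them. Second, on integer data, what an arbitrary estimator can learn is controlled by the entrywise products of the queries that were asked. Products of predicates are predicates, so the bound for linear reconstruction applies again.

We give definitions in Sec. 2 and prove the three theorems in Secs. 3, 4 and 5. Related work and conclusions follow in Secs. 6 and 7.

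## 2. Background

For a matrix $A$, we write $\|A\|_1$ for the largest $L_1$ norm of a column and $\|A\|_F$ for the Frobenius norm. Vector norms are written $|v|_p$. The entrywise product is $\circ$, and $X\preceq Y$ means that $Y-X$ is positive semidefinite. The logarithm $\log$ has base 2. All constants in asymptotic notation are absolute.

### 2.1 Workloads and the Matrix Mechanism

A database is a vector $x$ of $n$ nonnegative integer cell counts. Neighboring databases differ by one in one cell. A *linear query* is a row vector in $\mathbb R^n$, and a *predicate query* is one with entries in $\{0,1\}$. A *workload* is an $m\times n$ matrix $W$ whose rows are queries. The *error* of a random estimate $\hat w$ of $Wx$ is
$$\Big(\tfrac1m\,\mathbb E\,|\hat w-Wx|_2^2\Big)^{1/2}.$$

Given a factorization $W=BA$, the matrix mechanism with strategy $A$ returns $B(Ax+\xi)$, where $\xi$ has independent Laplace entries of scale $\|A\|_1/\epsilon$. It is $\epsilon$-differentially private [11, 16]. Its error on every database is
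$$\frac{\sqrt{2/m}}{\epsilon}\;\|B\|_F\,\|A\|_1 .$$
We call $\|B\|_F\|A\|_1$ the *cost* of the factorization, and write $\mathrm{Opt}(W)$ for the infimum of the cost.

### 2.2 Design Sets

**Definition 1 (Design set and ratio).** For a set $\mathcal Q$ of queries, $\mathrm{Opt}_{\mathcal Q}(W)$ is the infimum of the cost over factorizations in which every row of $A$ is a real multiple of a member of $\mathcal Q$. The *ratio* of $\mathcal Q$ is
$$\rho(\mathcal Q)=\sup_{W\ne0}\frac{\mathrm{Opt}_{\mathcal Q}(W)}{\mathrm{Opt}(W)}.$$
We write $\rho_r(\mathcal Q)$ when the supremum is restricted to workloads of rank at most $r$.

This is the weighting problem of [17] with $L_1$ sensitivity. We allow a design query to be used several times, which gives no advantage. Merging weights $\lambda,\lambda'$ into $\sqrt{\lambda^2+\lambda'^2}$ preserves $A^TA$ and does not increase $\|A\|_1$.

**Definition 2 (Scales).** A query has *$q$ scales* if the absolute values of its nonzero entries lie in a union of $q$ intervals of the form $[\lambda,2\lambda)$. Let $\mathcal S_q$ be the set of these queries. Let $\mathcal P_q\subseteq\mathcal S_q$ be the set of queries with entries in $\{0,1,2,4,\dots,2^{q-1}\}$.

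**Example 1.** The set $\mathcal P_1$ consists of the predicate queries. Weighted hierarchical, marginal, Haar wavelet and Boolean Fourier queries all lie in $\mathcal S_1$. The set $\mathcal S_q$ is closed under scalar multiplication. It contains every query with at most $q$ distinct nonzero values. It also contains every *$q$-bit query*, meaning one whose entries are integers of absolute value less than $2^q$.

We will use two elementary facts. The second is the familiar cube-root division of a privacy budget [9, 2].

**Proposition 1.** *(a) If $\mathcal Q$ contains the standard basis vectors, then $\rho(\mathcal Q)\le\sqrt n$.*

*(b) For every $\mathcal Q$,*
$$\mathrm{Opt}_{\mathcal Q}(W_1+W_2)^{2/3}\le \mathrm{Opt}_{\mathcal Q}(W_1)^{2/3}+\mathrm{Opt}_{\mathcal Q}(W_2)^{2/3}.$$

*Proof.* (a) The identity strategy costs $\|W\|_F$. If $W=BA$, then $\|W\|_F\le\|B\|_F\|A\|_F\le\sqrt n\,\|B\|_F\|A\|_1$.

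(b) We may assume both workloads are nonzero. Let $W_i=B_iA_i$ with $\|A_i\|_1=1$ and $\|B_i\|_F=\kappa_i$. Stack the strategies $\theta_iA_i$, where $\theta_i=\kappa_i^{2/3}/(\kappa_1^{2/3}+\kappa_2^{2/3})$. The sensitivity is at most 1, so the squared cost is at most $\sum_i\kappa_i^2/\theta_i^2=(\kappa_1^{2/3}+\kappa_2^{2/3})^3$. ∎

## 3. The Cost of Weighted Predicate Strategies

In this section we construct the hard workload, prove the lower bound, and match it by a rounding argument.

**Theorem 1.** *Let $2\le r\le n$ and $q\ge1$ be integers, and let $\mathcal P_q\subseteq\mathcal Q\subseteq\mathcal S_q$. Then*
$$\rho_r(\mathcal Q)=\Theta\Big(1+\sqrt{(\log r)/q}\Big).$$
*The lower bound holds for an explicit workload of predicate queries.*

### 3.1 The Subspace Workload

Each tuple will be a system of parity checks. Each query will count the tuples whose checks are all satisfied by a given point.

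Fix an integer $K\ge1$ and set
$$\sigma=2^K,\qquad d=9K+20,\qquad m=2^d=2^{20}\sigma^9 .$$
Let $F$ be the field with $m$ elements. Identify it with $\mathbb F_2^d$, with dot product $\langle\cdot,\cdot\rangle$. Fix $\mathbb F_2$-subspaces $V_1\subset\dots\subset V_K$ of $F$ with $\dim V_k=k$. For $\alpha,\beta\in F$, the map $\varphi(v)=\alpha v+\beta v^2$ is $\mathbb F_2$-linear. Let $\Phi$ be the set of these maps that are injective on $V_K$.

**Definition 3 (Subspace workload).** The cells are the pairs $j=(k,\varphi)$ with $1\le k\le K$ and $\varphi\in\Phi$. The cells with a given $k$ form *layer $k$*. Put $X_j=\varphi(V_k)\setminus\{0\}$. The workload $W_K$ has one predicate query for each $t\in F$, which selects the cells $j$ such that $\langle t,h\rangle=0$ for all $h\in X_j$.

**Proposition 2.** *The number of cells satisfies $Km^2/2\le n\le Km^2$, so $\log n=\Theta(K)$. If $j$ is uniform in layer $k$ and $s=2^k$, then for distinct $h,h'\in F$,*
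$$\Pr[h\in X_j]\le \frac{2s}{m},\qquad \Pr[h,h'\in X_j]\le\frac{2s^2}{m^2}.\tag{1}$$

*Proof.* For $v\ne0$, exactly $m$ pairs $(\alpha,\beta)$ give any prescribed value of $\varphi(v)$. So at most $\sigma m\le m^2/2$ pairs fail to be injective on $V_K$, and $|\Phi|\ge m^2/2$.

For distinct nonzero $v,v'$, exactly one pair gives prescribed values of $\varphi(v)$ and $\varphi(v')$, because the determinant $vv'(v'-v)$ is nonzero. Union bounds over $v,v'\in V_k\setminus\{0\}$ give (1). ∎

Let $P$ be the $m\times n$ matrix whose column $p_j$, for $j=(k,\varphi)$, is the uniform probability distribution on $\varphi(V_k)$. Let $H$ be the Hadamard matrix $H_{th}=(-1)^{\langle t,h\rangle}$. The average of a character over a subspace is 1 if the character is trivial there, and 0 otherwise. Therefore
$$W_K=HP,\qquad H^TH=mI,\qquad\|P\|_1=1.\tag{2}$$
This factorization has cost $\|H\|_F=m$ and error $\sqrt{2m}/\epsilon$.

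**Example 2.** A row of $P$ gives weight $2^{-k}$ to the cells of layer $k$ that it uses. Splitting each row by layer produces a strategy of weighted predicates with the same sensitivity. Each row of $P$ is then recovered from $K$ noisy answers, so the error grows by a factor $\sqrt K$. We show next that no predicate strategy improves on this by more than a constant.

### 3.2 The Lower Bound

For use in Sec. 4, we allow countably many strategy queries and impose conditions on only half of the cells.

**Lemma 1.** *Let $G$ be a set of at least $n/2$ cells. Let $A=(a_{ij})$ have countably many rows, all in $\mathcal S_q$, and let $b_i\in\mathbb R^F$ satisfy $E:=\sum_i|b_i|_2^2<\infty$. Suppose that for every $j\in G$,*
$$\sum_i|a_{ij}|\le1\qquad\text{and}\qquad p_j=\sum_i a_{ij}b_i .$$
*Then $E\ge mK/(2^{13}q)$.*

The proof shows that, for a typical cell $j$ of layer $k$, different points of $X_j$ must be supplied by different strategy queries. These queries share the budget of the cell, so many of them have coefficients $O(2^{-k})$. Each layer then claims its own part of $E$.

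*Proof.* We may assume $E\le mK$. Set coordinate $0$ of every $b_i$ to zero, which does not increase any norm. For $j\in G$ in layer $k$, with $s=2^k$, we now have
$$\tfrac1s\mathbf 1_{X_j}=\sum_i a_{ij}b_i .$$

*Step 1: removing the long vectors.* Put $R=2^8\sigma^2K$. Let $\Pi$ be the orthogonal projection onto the span of those $b_i$ with $|b_i|_2^2>R$. Its rank is at most $E/R\le m/(2^8\sigma^2)$. The vectors $c_i=(I-\Pi)b_i$ satisfy
$$|c_i|_2^2\le R,\qquad \sum_i|c_i|_2^2\le E.$$

Let $j$ be uniform in a layer. The matrix $\mathbb E[\mathbf 1_{X_j}\mathbf 1_{X_j}^T]$ is symmetric and entrywise nonnegative. By (1) its row sums, and hence its eigenvalues, are at most $2\sigma^2/m$. It follows that $\mathbb E|\Pi\mathbf 1_{X_j}|_2^2\le (2\sigma^2/m)\operatorname{rank}\Pi\le2^{-7}$. By Markov's inequality, all but a fraction $1/8$ of the layer satisfies
$$|\Pi\mathbf 1_{X_j}|_2\le\tfrac14.\tag{3}$$

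*Step 2: separating the large coordinates.* Let $T_i=\{h\in F:|c_i(h)|>1/(4\sigma)\}$. Then $|T_i|\le16\sigma^2|c_i|_2^2$, so
$$\sum_i|T_i|^2\le2^8\sigma^4RE\le2^{16}\sigma^6K^2m .$$
By (1), the probability that some $T_i$ contains two points of $X_j$ is at most
$$\sum_i\frac{|T_i|^2}2\cdot\frac{2\sigma^2}{m^2}\le\frac{2^{16}\sigma^8K^2}{m}\le\frac18 ,$$
where we used $K^2\le2\sigma$ and $m=2^{20}\sigma^9$. So all but a fraction $1/8$ of the layer satisfies
$$|T_i\cap X_j|\le1\quad\text{for every } i.\tag{4}$$

Call a cell *regular* if it lies in $G$ and satisfies (3) and (4). Let $f_k$ be the fraction of layer $k$ that is regular. The layers have equal sizes, so $\sum_kf_k\ge K/4$.

*Step 3: the contribution of one layer.* Fix a regular cell $j$ in layer $k$, and let $s=2^k$. For $h\in X_j$, (3) gives
$$\sum_ia_{ij}c_i(h)=\frac{1-(\Pi\mathbf 1_{X_j})(h)}{s}\ge\frac3{4s}.$$
The indices with $h\notin T_i$ contribute at most $1/(4\sigma)\le1/(4s)$. Hence
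$$\sum_{i:\,h\in T_i}|a_{ij}|\,|c_i(h)|\ge\frac1{2s}.\tag{5}$$

Put $\mu_h=\sum_{i:\,h\in T_i}|a_{ij}|$. By (4), $\sum_{h\in X_j}\mu_h\le1$, so at most $s/4$ points of $X_j$ have $\mu_h>4/s$. Since $|X_j|=s-1\ge s/2$, at least $s/4$ points have $\mu_h\le4/s$. For each of them, Cauchy–Schwarz and (5) give
$$\sum_{i:\,h\in T_i}|a_{ij}|\,c_i(h)^2\ge\frac{1}{4s^2\mu_h}\ge\frac1{16s}.\tag{6}$$
Every coefficient $|a_{ij}|$ in this sum is at most $4/s$.

Let $\lambda_{ik}$ be the largest absolute value not exceeding $4/2^k$ among the entries of row $i$, or $0$ if there is none. Define
$$e_k(h)=\sum_i2^k\lambda_{ik}\,c_i(h)^2,\qquad Y_k=\{h\in F:e_k(h)\ge\tfrac1{16}\}.$$
These do not depend on $j$. By (6), every regular cell of layer $k$ has $|X_j\cap Y_k|\ge s/4$. Averaging over the layer and using (1), we get $f_ks/4\le|Y_k|\cdot2s/m$, that is, $|Y_k|\ge f_km/8$. Summing over the layers,
$$\sum_k\sum_he_k(h)\ge\frac1{16}\cdot\frac m8\cdot\frac K4=\frac{mK}{2^9}.\tag{7}$$

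*Step 4: the contribution of one query.* Fix a row $i$ and one of its $q$ intervals $[\lambda,2\lambda)$. If $\lambda_{ik}$ lies in this interval, then $2^k\lambda\le4$ and $2^k\lambda_{ik}\le2\cdot2^k\lambda$. The sum of $2^k\lambda_{ik}$ over these $k$ is therefore bounded by a geometric series with sum at most 16. Hence $\sum_k2^k\lambda_{ik}\le16q$, and the left side of (7) is at most $16qE$. ∎

*Proof of Theorem 1, lower bound.* Let $W_K=BA$ with $\|A\|_1=1$ and all rows of $A$ in $\mathcal S_q$. By (2), $P=(H^{-1}B)A$ and $\|H^{-1}B\|_F^2=\|B\|_F^2/m$. Lemma 1 gives $\|B\|_F^2\ge m^2K/(2^{13}q)$. Since $\mathrm{Opt}(W_K)\le m$,
$$\frac{\mathrm{Opt}_{\mathcal S_q}(W_K)}{\mathrm{Opt}(W_K)}\ge\sqrt{\frac{K}{2^{13}q}}.$$

For $r\ge2^{59}$, take $K=\lfloor(\log r-40)/19\rfloor$. Then $W_K$ has at most $2^{19K+40}\le r$ columns, and we pad it with zero columns to reach the given number of cells. Every ratio is at least 1, which accounts for smaller $r$ and for the additive term. ∎

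### 3.3 A Matching Upper Bound

We round the large entries of a good strategy to powers of two. What remains is an easier workload, which can be treated in the same way.

*Proof of Theorem 1, upper bound.* Let $\rho=\rho_r(\mathcal P_q)$, which is finite by Proposition 1(a). Let $W\neq0$ have rank at most $r$, and let $W=BA$ with $\|A\|_1=1$ and $\|B\|_F\le\kappa$. By projecting, we may assume that the columns of $B$ lie in the column space of $W$.

Put $L=\lceil2\log r\rceil+6$ and write $A=A_1+A_2+A_3$ as follows. Entries of absolute value at most $2^{-L}$ go to $A_3$. An entry with absolute value in $(2^{-l},2^{1-l}]$, where $1\le l\le L$, is rounded toward zero to $\pm2^{-l}$. The rounded value goes to $A_1$ and the remainder to $A_2$.

Split each row of $A_1$ according to the sign of its entries and the value of $\lceil l/q\rceil$. This gives $g=2\lceil L/q\rceil$ rows with disjoint supports, each a multiple of a member of $\mathcal P_q$. The sensitivity is at most 1, and each column of $B$ is repeated $g$ times. Hence
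$$\mathrm{Opt}_{\mathcal P_q}(BA_1)\le\sqrt g\,\kappa.$$

Each entry of $A_2$ is at most half the corresponding entry of $A$ in absolute value. Hence $\mathrm{Opt}(BA_2)\le\kappa/2$.

A column $a$ of $A_3$ has $|a|_2^2\le|a|_\infty|a|_1\le2^{-L}$, so each column of $BA_3$ has $L_2$ norm at most $\kappa2^{-L/2}$. Let the columns of $U$ be an orthonormal basis of the column space of $W$. The factorization $BA_3=U(U^TBA_3)$ gives
$$\mathrm{Opt}(BA_3)\le\sqrt r\cdot\sqrt r\,\kappa2^{-L/2}\le\kappa/8 .$$

Both $BA_2$ and $BA_3$ have rank at most $r$, so Proposition 1(b) yields
$$\mathrm{Opt}_{\mathcal P_q}(W)^{2/3}\le\kappa^{2/3}\Big(g^{1/3}+\big(2^{-2/3}+\tfrac14\big)\rho^{2/3}\Big).$$
Let $\kappa$ decrease to $\mathrm{Opt}(W)$ and take the supremum over $W$. We obtain $\rho^{2/3}\le g^{1/3}+0.88\,\rho^{2/3}$, and so $\rho\le25\sqrt g=O(1+\sqrt{(\log r)/q})$. ∎

## 4. Adaptive Queries and Arbitrary Post-Processing

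Theorem 1 concerns a fixed strategy with linear, unbiased reconstruction. An algorithm could also react to earlier answers, or exploit the fact that counts are nonnegative integers. We now show that these abilities do not close the gap.

### 4.1 Laplace Programs

**Definition 4 (Laplace program).** A *Laplace program with budget $\epsilon$* runs for an arbitrary fixed number of rounds. In round $i$ it chooses a query $a_i$ as a function of its random coins and the earlier answers. It receives $y_i=a_ix+\xi_i$, where the $\xi_i$ are independent Laplace variables of scale 1. For every choice of coins and answers, it must satisfy
$$\sum_i|a_{ij}|\le\epsilon\quad\text{for every cell } j.$$
Its output is any measurable function of its coins and answers.

Such a program is $\epsilon$-differentially private, because changing $x_j$ by one changes the density of a transcript by a factor of at most $\exp(\sum_i|a_{ij}|)$. Noise levels are chosen by scaling the queries. With queries in $\mathcal S_1$, the model includes the strategies of [3, 10, 15, 23] followed by any consistency step. It also includes PINQ programs [19] built from deterministic filters, partitions and noisy counts.

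**Theorem 2.** *There are constants $c>0$ and $K_0$ with the following property. Let $K\ge K_0$, $1\le q\le K$ and $0<\epsilon\le q^{-1/2}$. Let $n$ be the number of cells of $W_K$, and put $M=\lceil3\sqrt{\ln n}/\epsilon\rceil$. Every Laplace program with budget $\epsilon$ and queries in $\mathcal S_q$ answers $W_K$ with error at least*
$$c\,\sqrt{K/q}\cdot\frac{\sqrt m}{\epsilon}$$
*on some database $x\in\{0,\dots,2M\}^n$.*

Recall that $K=\Theta(\log n)$, and that the fixed strategy $P$ has error $\sqrt{2m}/\epsilon$ on every database.

### 4.2 From Integer Estimation to Linear Reconstruction

We will reduce to a posterior distribution that is a discrete Gaussian. If it were continuous, with precision matrix $A^TA$, its variances would equal those of linear reconstruction from $A$. On the integers they can be smaller. The next lemma shows that adding products of the rows of $A$ accounts for the difference.

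**Lemma 2.** *Let $A$ be a finite matrix with rows in $\mathcal S_q$ and column $L_1$ norms $\nu_1,\dots,\nu_n$. Suppose $J=A^TA$ is positive definite. Let $\theta\in\mathbb R^n$, and let $z\in\mathbb Z^n$ have distribution*
$$\pi(z)\propto\exp\big(-\tfrac12z^TJz+\theta^Tz\big).$$
*Then there is a matrix $C$ with countably many rows, all in $\mathcal S_q$, such that:*

1. *column $j$ of $C$ has $L_1$ norm at most $\sqrt2\,\nu_j\exp(q\nu_j^2)$;*
2. *every query $w$ can be written as $w=bC$ with $|b|_2^2\le\operatorname{Var}(wz)$.*

*Proof.* We begin with a covariance inequality of the Barankin and Chapman–Robbins type [4, 8]. Let $\delta_j$ be the $j$th standard basis vector, and put
$$\psi_j(z)=\frac{\pi(z-\delta_j)}{\pi(z)}-1.$$
Shifting the summation variable gives $\mathbb E\,\psi_j=0$ and $\mathbb E[(wz)\psi_j]=w_j$. Expanding the quadratic form gives
$$\frac{\pi(z-\delta_j)\,\pi(z-\delta_l)}{\pi(z)}=e^{J_{jl}}\,\pi(z-\delta_j-\delta_l),$$
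so $\mathbb E[\psi_j\psi_l]=e^{J_{jl}}-1$. For $u\in\mathbb R^n$, apply Cauchy–Schwarz to the covariance of $wz$ and $\sum_ju_j\psi_j$. The result is
$$(wu)^2\le\operatorname{Var}(wz)\sum_{t\ge1}\frac{u^TJ^{\circ t}u}{t!},\tag{8}$$
where $J^{\circ t}$ is the $t$th entrywise power of $J$.

We bound each term by the Gram matrix of a strategy, using two operations.

- *Splitting.* Replace each row by $p$ rows with disjoint supports that sum to it, and multiply them by $\sqrt p$. By Cauchy–Schwarz, the Gram matrix can only increase in the order $\preceq$. The column $L_1$ norms are multiplied by $\sqrt p$.
- *Products.* Given $X$ and $Y$, form the matrix whose rows are all entrywise products of a row of $X$ with a row of $Y$. Its Gram matrix is $(X^TX)\circ(Y^TY)$. Its column $L_1$ norms are the products of those of $X$ and $Y$.

Split $A$ with $p=q$ to obtain a matrix $\hat A$ with rows in $\mathcal S_1$ and Gram matrix $\hat J\succeq J$. By the Schur product theorem,
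$$J^{\circ t}\preceq J\circ\hat J^{\circ(t-1)}.$$
The right side is the Gram matrix of the product of $A$ with $t-1$ copies of $\hat A$. In each row of this product, the nonzero absolute values lie in $q$ intervals of the form $[\lambda,2^t\lambda)$. So each row has $qt$ scales.

Split the product with $p=t$ into rows in $\mathcal S_q$, and divide by $\sqrt{t!}$. The resulting matrix $C_t$ satisfies $C_t^TC_t\succeq J^{\circ t}/t!$. Its $j$th column has $L_1$ norm
$$\nu_j\,\frac{(\sqrt q\,\nu_j)^{t-1}}{\sqrt{(t-1)!}}.$$

Let $C$ consist of the rows of all the $C_t$. Property 1 follows from the estimate, for $v\ge0$,
$$\sum_{l\ge0}\frac{v^l}{\sqrt{l!}}\le\Big(\sum_{l\ge0}2^{-l}\Big)^{1/2}\Big(\sum_{l\ge0}\frac{(2v^2)^l}{l!}\Big)^{1/2}=\sqrt2\,e^{v^2}.$$

By (8), $(wu)^2\le\operatorname{Var}(wz)\,|Cu|_2^2$ for all $u$. So $Cu\mapsto wu$ is a well-defined linear functional on the range of $C$, of norm at most $\sqrt{\operatorname{Var}(wz)}$. That range is a finite-dimensional subspace of $\ell_2$. The vector $b$ representing the functional gives Property 2. ∎

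### 4.3 Proof of Theorem 2

*The prior.* Draw $z\in\mathbb Z^n$ with probability proportional to $\exp(-\epsilon^2|z|_2^2/2)$, and run the program on $x=M\mathbf 1+z$. The program sees only noisy answers, so this is well defined even if $x$ has negative entries. We remove inputs outside $\{0,\dots,2M\}^n$ at the end.

*The posterior.* Laplace noise is a scale mixture of Gaussians [1]. Specifically, we may write $\xi_i=\zeta_i/\tau_i$ with $\tau_i=(2\eta_i)^{-1/2}$, where the $\zeta_i$ are standard normal, the $\eta_i$ are exponential with mean 1, and all are independent. Both sides have characteristic function $1/(1+u^2)$. Note that $\mathbb E\,\tau_i=\sqrt{\pi/2}<3/2$.

Let $\mathcal F$ consist of the coins, the answers and all the $\tau_i$. The queries and the output are determined by $\mathcal F$. By Bayes' rule, the distribution of $z$ given $\mathcal F$ is proportional to
$$\exp\Big(-\tfrac12\epsilon^2|z|_2^2-\tfrac12\sum_i\tau_i^2\big(y_i-a_i(M\mathbf 1+z)\big)^2\Big).$$
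This has the form required by Lemma 2, where $A$ consists of the rows of $\epsilon I$ and the rows $\tau_ia_i$. All these rows lie in $\mathcal S_q$.

*The posterior variance.* The query $a_i$ is chosen before round $i$, so it is independent of $\tau_i$. The column norms of $A$ therefore satisfy
$$\mathbb E\,\nu_j=\epsilon+\sqrt{\pi/2}\;\mathbb E\sum_i|a_{ij}|\le\tfrac52\epsilon .$$
Let $G=\{j:\nu_j\le10\epsilon\}$. Each cell lies outside $G$ with probability at most $1/4$. By Markov's inequality, $|G|\ge n/2$ with probability at least $1/2$.

On this event, apply Lemma 2 to each row of $P$. It gives $P=BC$ with
$$\|B\|_F^2\le\sum_{h\in F}\operatorname{Var}\big((Px)_h\mid\mathcal F\big).$$
Since $q\epsilon^2\le1$, the columns of $C$ indexed by $G$ have $L_1$ norm at most $\gamma\epsilon$, where $\gamma=15e^{100}$. Lemma 1, applied to $C/(\gamma\epsilon)$ and $\gamma\epsilon B$, gives $\|B\|_F^2\ge mK/(2^{13}q\gamma^2\epsilon^2)$. Consequently every estimate $\hat p$ determined by $\mathcal F$ satisfies
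$$\mathbb E\,|\hat p-Px|_2^2\ge\frac{mK}{2^{14}\gamma^2q\epsilon^2}.\tag{9}$$

*Restriction to bounded databases.* Let $\hat w$ be the output of the program, and let $\Lambda$ be its largest error on the box $\{0,\dots,2M\}^n$. By (2),
$$|H^{-1}\hat w-Px|_2^2=\tfrac1m|\hat w-W_Kx|_2^2.$$
Let $\hat p$ be the projection of $H^{-1}\hat w$ onto the Euclidean ball of radius $2Mn$ about the origin.

For $x$ in the box, $|Px|_2\le|x|_1\le2Mn$. Projection therefore does not increase the distance to $Px$, and $\mathbb E\big[|\hat p-Px|_2^2\mid x\big]\le\Lambda^2$. For $x$ outside the box we have $|z|_\infty>M$, and so $|\hat p-Px|_2\le4n|z|_\infty$. Thus
$$\mathbb E\,|\hat p-Px|_2^2\le\Lambda^2+16n^3\,\mathbb E\big[z_1^2\,\mathbf 1\{|z_1|>M\}\big].$$

The centered discrete Gaussian satisfies $\Pr[|z_1|\ge v]\le2e^{-\epsilon^2v^2/2}$ for all $v\ge0$ [6]. Integrating this tail bounds the last term by
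$$\frac{16n^3\,(2\epsilon^2M^2+4)\,e^{-\epsilon^2M^2/2}}{\epsilon^2}\le\frac{16(18\ln n+4)}{n^{3/2}\epsilon^2}\le\frac1{\epsilon^2}.$$
Here we used that $(2v^2+4)e^{-v^2/2}$ is decreasing for $v\ge0$, that $\epsilon M\ge3\sqrt{\ln n}$, and that $n\ge2^{57}$.

Together with (9), this gives
$$\epsilon^2\Lambda^2\ge\frac{mK}{2^{14}\gamma^2q}-1.$$
Since $q\le K$ and $m=2^{9K+20}$, the first term on the right is at least 2 once $K$ exceeds an absolute constant. The theorem follows. ∎

## 5. Design Sets of Bounded Size

The $2^n$ predicate queries have an unbounded ratio. We now ask how well the best design set of a given size can do.

**Theorem 3.** *For $2n\le N\le2^n$,*
$$\inf_{|\mathcal Q|\le N}\rho(\mathcal Q)=\Theta\left(\sqrt{\frac{n}{\log(N/n)}}\right).$$
*The lower bound holds for workloads consisting of one predicate query.*

The lower bound combines Elfving's convex-hull view of experimental design [12] with a theorem of Carl and Pajor [7] and Gluskin [13]. That theorem states that, for an absolute constant $C_0$ and any $N\ge n$, the convex hull of at most $N$ unit vectors in $\mathbb R^n$ and their negatives has volume at most $\big(C_0\sqrt{\log(1+N/n)}/n\big)^n$.

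*Proof. Lower bound.* Normalize the nonzero members of $\mathcal Q$ to unit length, and let $D$ be the convex hull of these vectors and their negatives. A predicate query $w$ has $\mathrm{Opt}(w)\le1$.

Suppose that $\mathrm{Opt}_{\mathcal Q}(w)<\kappa$ for every predicate $w$. Then $w=bA$ with $\|A\|_1\le1$ and $|b|_2\le\kappa$, where the rows $a_i$ of $A$ are multiples of design queries. Since
$$\sum_i|b_i|\,|a_i|_2\le\kappa\|A\|_F\le\kappa\sqrt n,$$
we have $w\in\kappa\sqrt n\,D$. By convexity, $[0,1]^n\subseteq\kappa\sqrt n\,D$. Comparing volumes gives $\kappa\ge C_0^{-1}\sqrt{n/\log(1+N/n)}$.

*Upper bound.* On $\ell$ cells, consider the design set
$$\mathcal Z_\ell=\{v\in\mathbb Z^\ell:|v|_1\le2\ell\}.$$
It has at most $2^\ell\binom{3\ell}{\ell}\le16^\ell$ members, and its ratio $\rho$ is finite by Proposition 1(a).

Let $W=BA$ with $\|A\|_1=1$ and no zero rows in $A$. Round the entries of row $a_i$ toward zero to multiples of $\mu_i=|a_i|_1/(2\ell)$. The rounded matrix has sensitivity at most 1, and its rows are multiples of members of $\mathcal Z_\ell$. The remainder has sensitivity at most $\sum_i\mu_i\le1/2$. As in Sec. 3.3, Proposition 1(b) gives $\rho^{2/3}\le1+(\rho/2)^{2/3}$. Hence $\rho<5$.

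Now take $\ell=\lfloor\frac14\log(N/n)\rfloor$. If $\ell=0$, the standard basis suffices by Proposition 1(a). Otherwise, partition the cells into $\lceil n/\ell\rceil$ blocks of size at most $\ell$, and use the design set above on each block. There are at most $n16^\ell\le N$ queries in total.

Restricting $W$ to a block does not increase $\mathrm{Opt}$. So each block has a factorization with sensitivity at most 1 and $\|B\|_F\le5\,\mathrm{Opt}(W)$. The blocks are disjoint, so the combined strategy also has sensitivity at most 1. Its cost is at most $5\sqrt{\lceil n/\ell\rceil}\,\mathrm{Opt}(W)$. ∎

Li and Miklau aim for at most $n^2$ design queries. At that size, the best workload-independent ratio is $\Theta(\sqrt{n/\log n})$. This improves on the ratio of the standard basis by only a factor $\Theta(\sqrt{\log n})$.

## 6. Related Work

The matrix mechanism was introduced by Li et al. [16], and the formulation by design sets is due to Li and Miklau [17]. Later systems optimize the weights of marginals, or search numerically over real-valued strategies [18, 24]. Theorem 1 shows that the advantage of real coefficients can be unbounded, and gives its largest possible order.

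The closest earlier separation we know is by Arkhipov and Kalinin [2], for prefix sums. They show that factorizations in which both factors are unweighted 0/1 matrices have maximum squared error at least $(0.168-o(1))\log^3 n/\epsilon^2$, while real factorizations achieve $(0.0778+o(1))\log^3n/\epsilon^2$. Bhowmik and Hasan [5] prove that real factors do not improve the order of growth on that workload. Our separation uses a different workload and grows with $n$. It also allows arbitrary weights and signs in the strategy, and arbitrary reconstruction.

Gaussian noise behaves differently, by an inequality used by Nesterov [20]. Let $X$ be positive semidefinite with unit diagonal, and let $v$ be the sign vector of a Gaussian with covariance $X$. Then $\mathbb E[vv^T]\succeq\frac2\pi X$. Taking $X$ to be the Gram matrix of a strategy with completed columns shows that weighted $\pm1$ queries lose at most a factor $\sqrt{\pi/2}$ under $L_2$ sensitivity.

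The strategy $P$ divides the unit weight of a tuple among the points that the tuple affects. This device underlies the weighted PINQ of Proserpio, Goldberg and McSherry [22]. Theorem 2 shows that, for $\epsilon\le1$, adaptive Laplace-noised predicate counts cannot in general match its accuracy within a constant factor.

The Gaussian mixture representation [1] and the covariance inequality [4, 8] in Sec. 4 are classical. Inequalities of the latter kind were applied to unbiased private mechanisms by Nikolov and Tang [21]. The further step here is to read the entrywise exponential in (8) as another strategy with the same number of scales.

Our lower bounds do not cover mechanisms with other kinds of access to the data, such as the exponential mechanism or the $K$-norm mechanism [14].

## 7. Conclusions and Future Work

We have determined, up to constant factors, the worst-case cost of restricting the Laplace matrix mechanism to weighted predicates, to $q$-bit queries, or to the best fixed set of $N$ design queries, for $2n\le N\le2^n$. For predicates and $\epsilon\le1$, the loss persists under adaptive querying and arbitrary post-processing.

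The separations are asymptotic. Our constants are far from optimized and give no information at practical domain sizes. It would be useful to know whether a growing gap occurs for standard workloads such as high-order marginals, and whether the condition $q\epsilon^2\le1$ in Theorem 2 can be relaxed to $\epsilon\le1$.
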